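# TWO PARTIAL ERROR BOUNDS AND THE SHARP CONVERGENCE RATE OF THE DOUBLY LINEARIZED ALTERNATING DIRECTION METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng, and Zhang introduced two partial error bound conditions for the alternating direction method of multipliers (ADMM), each leaving one primal row of the KKT system unperturbed. We ask what the two conditions imply together. We consider convex problems with a KKT point and a bounded primal solution set, and we impose the conditions around every KKT point. Each condition is then equivalent to linear convergence, uniformly over bounded sets of initial points, of the ADMM with one subproblem linearized. Together they imply the full error bound if one block of an optimal solution determines the other. In general they imply only Hölder bounds, with the sharp exponents $1/2$ for the primal-dual error and $3/4$ for the primal error. In particular, linearizing both subproblems can destroy linear convergence even though linearizing either one preserves it. We determine the loss exactly. Under the two conditions, every sequence generated by the doubly linearized ADMM converges at the rate $O(k^{-3/2})$, and the rate $O(1/k)$ holds uniformly over bounded sets of initial points. Both rates are attained by semialgebraic problems with four variables and one constraint.

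**Key words.** convex programming, alternating direction method of multipliers, partial error bound, linearization, Hölder error bound, convergence rate

**AMS subject classifications.** 90C25, 90C31, 65K05

## 1. Introduction.

This paper concerns the relation between partial and full error bounds for the model

$$
\min_{x\in\mathcal X,\ y\in\mathcal Y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b. \tag{1.1}
$$

Here $f:\mathbb R^{n_1}\to\mathbb R$ and $g:\mathbb R^{n_2}\to\mathbb R$ are convex, $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets, and $b\in\mathbb R^m$. Given $\beta>0$ and symmetric matrices $D,E\succeq0$, the proximal alternating direction method of multipliers [8] is

$$
\begin{cases}
x^{k+1}\in\arg\min\limits_{x\in\mathcal X}\big\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_D^2\big\},\\
y^{k+1}\in\arg\min\limits_{y\in\mathcal Y}\big\{g(y)-\langle\lambda^k,By\rangle+\frac\beta2\|Ax^{k+1}+By-b\|^2+\frac12\|y-y^k\|_E^2\big\},\\
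\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),
\end{cases}\tag{1.2}
$$

where $\|x\|_D^2=x^TDx$. The case $D=E=0$ is the classical ADMM [10, 11]. A subproblem is *linearized* by choosing

$$
D=\sigma I-\beta A^TA\succ0,\qquad\text{respectively}\qquad E=\sigma I-\beta B^TB\succ0, \tag{1.3}
$$

which reduces it to one evaluation of a proximal mapping.

Write $w=(x,y,\lambda)$. The Karush–Kuhn–Tucker (KKT) points of (1.1) form the set $S^*=\phi^{-1}(0)$, where

$$
\phi(w)=\begin{pmatrix}\partial f(x)-A^T\lambda+\mathcal N_{\mathcal X}(x)\\ \partial g(y)-B^T\lambda+\mathcal N_{\mathcal Y}(y)\\ Ax+By-b\end{pmatrix}
$$

and $\mathcal N$ denotes the normal cone. The *full error bound* (FEB) holds around $w^*\in S^*$ if there is $\kappa>0$ such that

$$
\operatorname{dist}(w,S^*)\le\kappa\|p\| \tag{1.4}
$$

for all $w$ near $w^*$ and all $p=(p_1,p_2,p_3)\in\phi(w)$. It is a standard sufficient condition for the linear convergence of (1.2); see [12, 15].

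Liu, Yuan, Zeng, and Zhang [18] observed that a subproblem without a proximal term leaves its row of $\phi$ unperturbed. They accordingly introduced two weaker conditions [18, Definitions 5.2 and 6.2]:

- **[PEB]** the estimate (1.4) is required only when $p_2=0$;
- **[PEB-$yx$]** the estimate (1.4) is required only when $p_1=0$.

They showed that the PEB can hold while the PEB-$yx$ and the FEB fail. They also derived the FEB from the PEB under further regularity assumptions on the rows of $\phi$ [18, proof of Theorem 6.6]. Partial and iteration-based error bounds were studied further in [15, 21, 22] and discussed for semidefinite programming in [16].

Other work assembles the FEB from separate primal and dual information. Fercoq [9] introduced a growth condition on the smoothed duality gap. For conic programs, Ding, Lu, and Yang [6] showed that a localized version of it, the FEB, and uniform quadratic growth of the primal and dual augmented Lagrangians are locally equivalent. Li and Li [17] obtained the FEB from primal and dual error bounds under additional residual comparison conditions. When only a Hölder version of (1.4) is available, sublinear rates follow as in [5, 15]. For the exponent $1/2$, that argument gives the recursion $d_{k+1}^2\le d_k^2-cd_{k+1}^4$ for the distance $d_k$ to $S^*$, and hence $d_k=O(k^{-1/2})$.

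The perturbations allowed by the PEB and those allowed by the PEB-$yx$ together span the whole space. This suggests a question that we have not found in the literature.

*Do the two partial error bounds together imply the full one? If not, how fast does* (1.2) *converge when both subproblems are linearized?*

We answer it when $S^*\ne\emptyset$, the primal solution set is bounded, and the conditions hold around every point of $S^*$.

In section 3, we show that the PEB, the PEB-$yx$, and the FEB characterize uniform linear convergence of (1.2) with a positive definite proximal term on $x$ only, on $y$ only, and on both blocks, respectively. The first question thus asks whether two linearizations that are harmless separately are harmless together.

In section 4, we show that the answer is yes if one block of an optimal solution determines the other. This covers the case where either $A$ or $B$ has full column rank. In general, the two partial conditions give Hölder bounds with the exponent $1/2$ for $w$ and $3/4$ for $(x,y)$.

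In section 5, we prove the main result. Under the two partial conditions and with $D,E\succ0$, every sequence generated by (1.2) converges at the rate $O(k^{-3/2})$, and the rate $O(1/k)$ holds uniformly over bounded sets of initial points. Both rates improve on the $O(k^{-1/2})$ given by the standard Hölder argument. Unlike the linear rates in [6, 16], they require no strict complementarity at the limit.

In section 6, we show that the FEB can indeed fail and that none of these four exponents can be improved. Section 2 collects preliminaries, and section 7 concludes.

## 2. Preliminaries.

In this section we fix the notation and record the facts about (1.1) and (1.2) that are used later. The letters $C$ and $c$ denote positive constants that may change from line to line.

**2.1. Assumptions.** Let $u=(x,y)$ and $M=(A\ \ B)$. Let $\theta(u)=f(x)+g(y)$ on $\mathcal X\times\mathcal Y$, and $\theta(u)=+\infty$ elsewhere. Set

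$$
L(u,\lambda)=\theta(u)-\langle\lambda,Mu-b\rangle,\qquad L_\beta(u,\lambda)=L(u,\lambda)+\tfrac\beta2\|Mu-b\|^2 .
$$

Denote the optimal value of (1.1) by $\theta^*$ and its solution set by $U^*$. The projections of $U^*$ onto the two blocks are $X^*$ and $Y^*$. The following assumption is in force throughout sections 2–5.

*Assumption* 2.1. The set $S^*$ is nonempty and $U^*$ is bounded.

Then $S^*=U^*\times\Lambda^*$ is the set of saddle points of $L$. The multiplier set $\Lambda^*$ may be unbounded.

We say that an error bound condition holds *on $S^*$* if it holds around every point of $S^*$. We call $p$ *admissible* for a condition if it satisfies the corresponding restriction: $p_2=0$, $p_1=0$, or none.

**2.2. Saddle-point properties of (1.1).** For $(\bar u,\bar\lambda)\in S^*$ and all $u,\lambda$, we have $L(u,\bar\lambda)\ge\theta^*=L(\bar u,\lambda)$. The subgradient inequality gives

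$$
L(u,\lambda')-L(u',\lambda)\le\langle q,w-w'\rangle\qquad\forall\,q\in\phi(w),\ \ \forall\,w'=(u',\lambda'). \tag{2.1}
$$

In particular, $\langle q,w-\bar w\rangle\ge0$ for $\bar w\in S^*$. The mapping $\phi$ is monotone and has a closed graph.

**Lemma 2.2.** *Let $\beta,R>0$.*

(1) *The set of all $u$ such that $L_\beta(u,\lambda)\le\theta^*+R$ for some $\|\lambda\|\le R$ is bounded.*

(2) *If one of the three error bound conditions holds on $S^*$, then* (1.4) *holds with a single $\kappa$ for all $\|w\|\le R$ and all admissible $p\in\phi(w)$.*

*Proof.* (1) Fix $\bar\lambda\in\Lambda^*$ and put $r=\|Mu-b\|$. Since
$$L_\beta(u,\lambda)\ge\theta^*-(R+\|\bar\lambda\|)r+\tfrac\beta2r^2,$$
the quantity $r$ is bounded on the set in question. Hence $\theta$ is bounded above there. The closed convex function $\max\{\theta(u)-\theta^*,\|Mu-b\|\}$ has the nonempty bounded level set $U^*$, so all its level sets are bounded [20, Corollary 8.7.1].

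(2) Otherwise there are $\|w^j\|\le R$ and admissible $p^j\in\phi(w^j)$ with $\operatorname{dist}(w^j,S^*)>j\|p^j\|$. Then $p^j\to0$. Any cluster point of $\{w^j\}$ therefore lies in $S^*$, and the condition fails around it. ∎

Up to a constant and its proximal term, each subproblem of (1.2) minimizes $L_\beta(\cdot,\lambda)$ over one block, for a suitable $\lambda$ and with the other block fixed at an optimal value. By part (1), the subproblems are solvable.

**2.3. Basic properties of (1.2).** Let $H=\operatorname{diag}(D,\ E+\beta B^TB,\ \beta^{-1}I)$, and let $\operatorname{dist}_H$ be the distance in the seminorm $\|\cdot\|_H$. Define

$$
\Delta^k=(\Delta^k_x,\Delta^k_y,\Delta^k_\lambda)=w^k-w^{k+1},\qquad q^k=H\Delta^k,\qquad \tilde w^k=w^{k+1}-(0,0,\beta B\Delta_y^k).
$$

By the optimality conditions of the subproblems, $(w^k,w^{k+1})$ is a step of (1.2) if and only if

$$
q^k\in\phi(\tilde w^k). \tag{2.2}
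$$

We also use the nonnegative quadratic form

$$
N(\Delta)=\|\Delta\|_H^2+2\langle\Delta_\lambda,B\Delta_y\rangle=\|\Delta_x\|_D^2+\|\Delta_y\|_E^2+\beta\|B\Delta_y+\beta^{-1}\Delta_\lambda\|^2 .
$$

The next lemma is essentially known; see [13, 14, 15].

**Lemma 2.3.** *Let $\{w^k\}$ be generated by* (1.2).

(1) *For every $\bar w\in S^*$,*
$$
\|w^k-\bar w\|_H^2-\|w^{k+1}-\bar w\|_H^2=2\langle q^k,\tilde w^k-\bar w\rangle+N(\Delta^k)\ge N(\Delta^k). \tag{2.3}
$$

(2) *The sequence $\{\|\Delta^k\|_H\}$ is nonincreasing.*

(3) *We have $N(\Delta^k)\ge c\|\Delta^k\|_H^2$ for $k\ge0$ if $E\succ0$, and for $k\ge1$ if $E=0$. The constant $c$ does not depend on the sequence.*

(4) *If $w^0$ ranges over a bounded set, then all $w^k$ and $\tilde w^k$ stay in a bounded set.*

*Proof.* For (1), expand $\|(w^{k+1}-\bar w)+\Delta^k\|_H^2$ and use the definition of $\tilde w^k$. The same expansion gives
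$$
\|\Delta^k\|_H^2-\|\Delta^{k+1}\|_H^2=2\langle q^k-q^{k+1},\tilde w^k-\tilde w^{k+1}\rangle+N(\Delta^k-\Delta^{k+1}),
$$
so (2) follows from the monotonicity of $\phi$.

If $E\succ0$, then $N$ is positive definite in $(\Delta_y,\Delta_\lambda)$. If $E=0$, then $B^T\lambda^k\in(\partial g+\mathcal N_{\mathcal Y})(y^k)$ for $k\ge1$, so $\langle\Delta^k_\lambda,B\Delta^k_y\rangle\ge0$. This proves (3).

By (1), $\lambda^k$ and $By^k$ are bounded, and hence so is $Mu^{k+1}-b=\Delta_\lambda^k/\beta$. By (2.1) and (2.3), $L(u^{k+1},\bar\lambda)-\theta^*\le\frac12\|w^0-\bar w\|_H^2$. Lemma 2.2(1) now yields (4). ∎

The characterization (2.2) can also be read backward. Let $p\in\phi(w)$ lie in the range of $H$, let $H^\dagger$ be the pseudoinverse of $H$, and set

$$
\Delta^0=H^\dagger p,\qquad w^1=w+(0,0,\beta B\Delta^0_y),\qquad w^0=w^1+\Delta^0. \tag{2.4}
$$

Then $(w^0,w^1)$ is a step of (1.2), and both points are within $C\|p\|$ of $w$.

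## 3. Error bound conditions as criteria for linear convergence.

We first attach each of the three conditions to one version of (1.2). The sufficiency argument follows [18]. The necessity argument adapts the principle that uniform linear convergence forces an error bound; see [19].

**Definition 3.1.** *The scheme* (1.2) *converges uniformly linearly if for every $R>0$ there are $C>0$ and $\rho\in(0,1)$ such that every generated sequence with $\|w^0\|\le R$ satisfies*
$$
\operatorname{dist}(w^k,S^*)\le C\rho^k\operatorname{dist}_H(w^0,S^*)\qquad\forall\,k\ge1. \tag{3.1}
$$

**Theorem 3.2.** *Let Assumption* 2.1 *hold. In each of the following cases,* (1.2) *converges uniformly linearly if and only if the stated condition holds on $S^*$:*

(1) *$D\succ0$ and $E=0$: the PEB;*

(2) *$D=0$ and $E\succ0$: the PEB-$yx$;*

(3) *$D\succ0$ and $E\succ0$: the FEB.*

*Proof.* Suppose that the condition holds. In case (1), we rewrite (2.2) as
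$$
\big(D\Delta_x^k-\beta A^TB\Delta_y^k,\ 0,\ \Delta_\lambda^k/\beta\big)\in\phi(w^{k+1}),
$$
and this perturbation is admissible. In cases (2) and (3), $q^k\in\phi(\tilde w^k)$ is admissible. These perturbations, and the difference $\tilde w^k-w^{k+1}$, have norm at most $C\|\Delta^k\|_H$. Lemmas 2.2(2) and 2.3 therefore give
$$
\operatorname{dist}(w^{k+1},S^*)\le C\|\Delta^k\|_H\le2C\operatorname{dist}_H(w^k,S^*)\qquad\forall\,k\ge0. \tag{3.2}
$$
By (2.3), Lemma 2.3(3), and the first inequality in (3.2),
$$
(1+c)\operatorname{dist}_H^2(w^{k+1},S^*)\le\operatorname{dist}^2_H(w^k,S^*)\qquad\forall\,k\ge1 .
$$
Together with (3.2), this proves (3.1).

Conversely, suppose that (1.2) converges uniformly linearly. Let $w$ lie in a bounded set and let $p\in\phi(w)$ be admissible. It suffices to treat $\|p\|\le1$. In each case $p$ lies in the range of $H$, so we may start (1.2) with the step (2.4). These initial points form a bounded set. By (3.1) and Lemma 2.3(2), there is an integer $k$, independent of $(w,p)$, such that
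$$
\operatorname{dist}_H(w^0,S^*)\le k\|\Delta^0\|_H+\operatorname{dist}_H(w^k,S^*)\le k\|\Delta^0\|_H+\tfrac12\operatorname{dist}_H(w^0,S^*).
$$
Thus $\operatorname{dist}_H(w^0,S^*)\le C\|p\|$. Applying (3.1) to $w^1$ and using $\|w-w^1\|\le C\|p\|$, we obtain (1.4). ∎

*Remark* 3.3. In [18], the PEB-$yx$ is associated with the reversed updating order. Case (2) gives it a meaning in the original order. The sufficiency proofs for cases (1) and (2) also apply when $D=E=0$, so either partial condition on $S^*$ makes the classical ADMM converge uniformly linearly.

## 4. Error bounds implied by the two partial conditions.

A partial error bound says nothing directly about a point at which both primal rows are perturbed. We therefore convert each condition into an estimate on function values, and then combine those estimates.

**4.1. Growth of the Lagrangian.** The passage from an error bound to quadratic growth is well known; see [1, 7], and [6, 9] for saddle-point problems. Here it is carried out with a proximal step in one block only, so that the resulting perturbation is admissible.

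**Lemma 4.1.** *Let the PEB hold on $S^*$ and let $R>0$. There is $C$ with the following property. Suppose that $\|\lambda\|\le R$ and $L_1(u,\lambda)\le\theta^*+1$. Then there is $u'=(x',y')$ such that, with $\omega^2=\|x-x'\|^2+\|Mu'-b\|^2$,*
$$
L(u',\lambda)+\tfrac12\omega^2\le L_1(u,\lambda),\qquad \operatorname{dist}(u',U^*)+\operatorname{dist}(\lambda,\Lambda^*)\le C\omega. \tag{4.1}
$$
*Under the PEB-$yx$, the same holds with $\|y-y'\|$ in place of $\|x-x'\|$.*

*Proof.* Let $u'$ minimize $L_1(u',\lambda)+\frac12\|x'-x\|^2$. Comparison with $u$ gives the first inequality. By Lemma 2.2(1), $u'$ exists and lies in a bounded set that depends only on $R$. With $\lambda'=\lambda-(Mu'-b)$, the optimality condition reads
$$
(x-x',\ 0,\ Mu'-b)\in\phi(u',\lambda').
$$
This perturbation has norm $\omega$, and $\|\lambda-\lambda'\|\le\omega$. Lemma 2.2(2) gives the second inequality. The other case is symmetric. ∎

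**Lemma 4.2.** *Let the PEB and the PEB-$yx$ hold on $S^*$ and let $R>0$. There is $C$ such that*
$$
\operatorname{dist}^2(u,U^*)\le C\big(L_1(u,\bar\lambda)-\theta^*\big)
$$
*for all $\|u\|\le R$ and all $\bar\lambda\in\Lambda^*$ with $\|\bar\lambda\|\le R$.*

*Proof.* Put $\eta=L_1(u,\bar\lambda)-\theta^*$. Since $u$ is bounded, we may assume $\eta\le1$. Apply Lemma 4.1 with $\lambda=\bar\lambda$. As $L(u',\bar\lambda)\ge\theta^*$, we get $\omega^2\le2\eta$, and hence $\operatorname{dist}(x,X^*)\le C\sqrt\eta$. Symmetrically, $\operatorname{dist}(y,Y^*)\le C\sqrt\eta$. We also have $\|Mu-b\|\le\sqrt{2\eta}$.

With the multiplier $\bar\lambda$, every point of $X^*$ satisfies the first KKT row and every point of $Y^*$ satisfies the second. Consequently,
$$
U^*=(X^*\times Y^*)\cap\{u: Mu=b\}.
$$
Linear maps carry relative interiors onto relative interiors [20, Theorem 6.6]. Thus any point of $\operatorname{ri}U^*$ belongs to $\operatorname{ri}(X^*\times Y^*)$.

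We now use bounded linear regularity [2]: if an affine set $P$ meets the relative interior of a closed convex set $K$ in a Euclidean space, then $\operatorname{dist}(\cdot,K\cap P)\le C(\operatorname{dist}(\cdot,K)+\operatorname{dist}(\cdot,P))$ on each bounded set. It gives
$$
\operatorname{dist}(u,U^*)\le C\big(\operatorname{dist}(x,X^*)+\operatorname{dist}(y,Y^*)+\|Mu-b\|\big)\le C\sqrt\eta.\qquad∎
$$

**4.2. Two inequalities for the KKT mapping.** We single out the following property of the solution set:

$$
A\text{ is injective on }X^*,\quad\text{or}\quad B\text{ is injective on }Y^*. \tag{4.2}
$$

It says that one block of an optimal solution determines the other. It holds if $A$ or $B$ has full column rank, or if $X^*$ or $Y^*$ is a singleton.

The next theorem keeps the inner product $\langle q,w-\bar w\rangle$ on the right-hand side, because this term telescopes along the iterations by (2.3).

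**Theorem 4.3.** *Let Assumption* 2.1 *hold, and let the PEB and the PEB-$yx$ hold on $S^*$. Fix $R>0$. Consider all $\|w\|\le R$, all $q\in\phi(w)$, and all $\bar w=(\bar u,\bar\lambda)\in S^*$ with $\|\bar\lambda\|\le R$.*

(1) *There is $C$ such that*
$$
\operatorname{dist}^2(u,U^*)\le C\big(\|q\|^2+\langle q,w-\bar w\rangle\big). \tag{4.3}
$$

(2) *For every compact set $K\subset\operatorname{ri}U^*$, there is $C$ such that, whenever $\bar u\in K$,*
$$
\operatorname{dist}^2(w,S^*)\le C\big(\|q\|^2+\langle q,w-\bar w\rangle\big). \tag{4.4}
$$

(3) *If* (4.2) *holds, then there is $C$ such that* (4.4) *holds for all $\bar u\in U^*$.*

*Proof.* By (2.1), $L_1(u,\bar\lambda)-\theta^*\le\langle q,w-\bar w\rangle+\frac12\|q\|^2$. So (1) follows from Lemma 4.2. For (2) and (3), it remains to bound $\operatorname{dist}(\lambda,\Lambda^*)$.

Apply Lemma 4.1 to the pair $(\bar u,\lambda)$, for which $L_1(\bar u,\lambda)=\theta^*$. Let $\hat u=(\hat x,\hat y)$ be the projection of the resulting point $u'$ onto $U^*$. Then
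$$
L(u',\lambda)\le\theta^*-\tfrac12\omega^2,\qquad \operatorname{dist}(\lambda,\Lambda^*)+\|u'-\hat u\|+\|\hat x-\bar x\|\le C\omega. \tag{4.5}
$$
The affine function $\ell(v)=\langle q,w-(v,\bar\lambda)\rangle$ is nonnegative on $U^*$. By (2.1) and (4.5),
$$
\tfrac12\omega^2\le L(u,\bar\lambda)-L(u',\lambda)\le\ell(u')\le\ell(\hat u)+C\|q\|\omega. \tag{4.6}
$$

In case (2), $U^*$ is bounded and $K$ is a compact subset of its relative interior. So there is $\alpha>0$ with $\bar u+\alpha(\bar u-v)\in U^*$ for all $\bar u\in K$ and $v\in U^*$. Evaluating $\ell$ at this point with $v=\hat u$ gives
$$\ell(\hat u)\le(1+1/\alpha)\,\ell(\bar u).$$

In case (3), we may assume by symmetry that $B$ is injective on $Y^*$. Since $Y^*$ is convex, $B$ is injective on the span of $Y^*-Y^*$. From $B(\hat y-\bar y)=-A(\hat x-\bar x)$ and (4.5), we get $\|\hat u-\bar u\|\le C\omega$. Therefore
$$\ell(\hat u)\le\ell(\bar u)+C\|q\|\omega.$$

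In both cases, (4.6) and Young's inequality yield $\omega^2\le C(\ell(\bar u)+\|q\|^2)$. Together with (4.5) and (4.3), this proves (4.4). ∎

A similar comparison of a nonnegative linear function with its value at a relative interior point appears in [6, Lemma 1].

**Corollary 4.4.** *Let Assumption* 2.1 *hold, and let the PEB and the PEB-$yx$ hold on $S^*$.*

(1) *For every $R>0$ there is $C$ such that, for all $\|w\|\le R$ and $q\in\phi(w)$,*
$$
\operatorname{dist}(w,S^*)\le C\|q\|^{1/2},\qquad \operatorname{dist}(u,U^*)\le C\|q\|^{3/4}. \tag{4.7}
$$

(2) *The FEB holds around every point of $(\operatorname{ri}U^*)\times\Lambda^*$.*

(3) *If* (4.2) *holds, then the FEB holds on $S^*$.*

*Proof.* For (1), we may assume $\|q\|\le1$. The first estimate follows from (4.4) with a fixed $\bar w\in(\operatorname{ri}U^*)\times\Lambda^*$. Next let $\bar w$ be the projection of $w$ onto $S^*$, and put $d=\|w-\bar w\|$. By (4.3),
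$$\operatorname{dist}^2(u,U^*)\le C(\|q\|^2+\|q\|d)\le C\|q\|^{3/2}.$$

If $w$ is close to a given point of $(\operatorname{ri}U^*)\times\Lambda^*$, then the projection $\bar u$ stays in a compact subset of $\operatorname{ri}U^*$. So in both (2) and (3), we can apply (4.4) to the projection. It gives $d^2\le C(\|q\|^2+\|q\|d)$, and hence $d\le C\|q\|$. ∎

## 5. Convergence rate with two proximal terms.

We now let $D,E\succ0$ and apply (2.3) with two reference points. One is the limit of the sequence, and the other has its primal part in $\operatorname{ri}U^*$.

Testing a Fejér monotone sequence against an interior point is a classical device [3, Chapter 5]. Such sequences are also known to approach their limits along normal directions of the target set [4]. With this in mind, we choose the second reference point in a direction opposite to a normal direction, using the following elementary fact.

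**Lemma 5.1.** *Let $U$ be a convex subset of a finite-dimensional inner product space, and let $v\in U$. There is $u^\circ\in\operatorname{ri}U$ such that $\langle u-v,u^\circ-v\rangle\ge0$ for all $u\in U$.*

*Proof.* We may assume that $v=0$, that $U\neq\{0\}$, and that $U$ spans the space. Let $K=\{z:\langle z,u\rangle\ge0\ \forall u\in U\}$. If $K$ does not meet $\operatorname{int}U$, then there is $\xi\ne0$ with $\langle\xi,u\rangle\le\langle\xi,z\rangle$ for all $u\in U$ and $z\in K$. Taking $z=0$ shows that $-\xi\in K$. Taking $z=-\xi$ and $u=0$ then gives $\xi=0$, a contradiction. ∎

**Theorem 5.2** (convergence rate under the two partial error bounds). *Let Assumption* 2.1 *hold, let the PEB and the PEB-$yx$ hold on $S^*$, and let $D,E\succ0$. Every sequence generated by* (1.2) *converges to a point $w^\infty=(u^\infty,\lambda^\infty)\in S^*$, and the following assertions hold.*

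(1) *For every $R>0$ there is $C$ such that $\|w^k-w^\infty\|\le C/k$ for all $k\ge1$ and all $\|w^0\|\le R$.*

(2) *For every $w^0$ there is $C$ such that*
$$
\|w^k-w^\infty\|\le Ck^{-3/2}\qquad\forall\,k\ge1 .
$$

(3) *If $u^\infty\in\operatorname{ri}U^*$, or if* (4.2) *holds, then the sequence converges linearly.*

*Proof.* Here $H\succ0$. By Lemma 2.3, the sequence is bounded and $\Delta^k\to0$. Its cluster points lie in $S^*$ by (2.2), so it converges by (2.3). Put $e_k=\|w^k-w^\infty\|_H$, which is nonincreasing. Since $\|w^\infty-\bar w\|_H\le\|w^k-\bar w\|_H$ for every $\bar w\in S^*$, we have $e_k\le2\operatorname{dist}_H(w^k,S^*)$.

We apply Theorem 4.3 to $q^k\in\phi(\tilde w^k)$. By Lemma 2.3(3),
$$\|q^k\|^2+\|\tilde w^k-w^k\|^2\le CN(\Delta^k).$$
Hence (4.3) and (2.3), with $\bar w=w^\infty$, give
$$
\operatorname{dist}^2(u^k,U^*)\le C(e_k^2-e_{k+1}^2). \tag{5.1}
$$

For a point $w^\circ\in(\operatorname{ri}U^*)\times\Lambda^*$, define
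$$
V_k=\|w^k-w^\circ\|_H^2-\|w^\infty-w^\circ\|_H^2 .
$$
This sequence is nonincreasing and tends to zero. In the same way, (4.4) and (2.3), with $\bar w=w^\circ$, give
$$
e_k^2\le C(V_k-V_{k+1}). \tag{5.2}
$$
Summing (5.2) over the indices $k,\dots,2k-1$, we obtain
$$
k\,e_{2k}^2\le CV_k. \tag{5.3}
$$

(1) Fix $w^\circ$ independently of $w^0$. All the constants are then uniform over $\|w^0\|\le R$, and $V_k\le Ce_k$. By (5.3), the numbers $z_k=ke_k$ satisfy $z_{2k}^2\le Cz_k$. By induction, $z_{2^n}\le\max\{z_1,C\}$ for all $n$. Since $e_k$ is nonincreasing, (1) follows.

(2) Apply Lemma 5.1 to $U^*$ and $u^\infty$, with the inner product $\langle\cdot,\cdot\rangle_{H_u}$ defined by $H_u=\operatorname{diag}(D,E+\beta B^TB)$. Take $w^\circ=(u^\circ,\lambda^\infty)$. Then
$$
V_k=e_k^2+2\langle u^k-u^\infty,\ u^\infty-u^\circ\rangle_{H_u}.
$$
The inner product becomes nonpositive if $u^k$ is replaced by any point of $U^*$. Therefore
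$$
V_k\le e_k^2+C\operatorname{dist}(u^k,U^*). \tag{5.4}
$$

By (5.1), some $j\in\{k,\dots,2k-1\}$ satisfies $\operatorname{dist}^2(u^j,U^*)\le Ce_k^2/k$. Using (5.4) and then part (1), we get
$$
V_{2k}\le V_j\le e_k^2+Ck^{-1/2}e_k\le Ck^{-1/2}e_k .
$$
Now (5.3), with $2k$ in place of $k$, gives
$$
e_{4k}^2\le Ck^{-3/2}e_k .
$$
The numbers $z_k=k^{3/2}e_k$ thus satisfy $z_{4k}^2\le Cz_k$. They are bounded along the powers of $4$, and (2) follows from the monotonicity of $e_k$.

(3) In both cases, Theorem 4.3 allows the choice $w^\circ=w^\infty$ in (5.2). Then $V_k=e_k^2$, and (5.2) gives $e_{k+1}\le\rho e_k$ for some $\rho<1$. ∎

## 6. Sharpness of the results.

In this section, one family of problems shows that the exponents in Corollary 4.4 and Theorem 5.2 are the best possible.

**6.1. Example.** We define the objective through its conjugate.

*Example* 6.1. Fix $a\in(1,3/2]$ and $\varepsilon\in(0,1]$. On $\mathbb R^2$, consider the continuously differentiable convex functions
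$$
\psi_1(\mu,\tau)=\varepsilon\mu^2-\tau,\qquad \psi_2(\mu,\tau)=\tfrac12\big(|\mu|^a+\tau\big)_+^2,
$$
where $r_+=\max\{r,0\}$. Let $\psi=\max\{\psi_1,\psi_2\}$ and
$$
h(s,t)=\max\{s\mu+t\tau-\psi(\mu,\tau):\ |\mu|\le1,\ |\tau|\le1\}.
$$
The function $h$ is convex and Lipschitz continuous, and it is semialgebraic when $a$ is rational. With $x=(s_1,t_1)$ and $y=(s_2,t_2)$, consider
$$
\min\ h(s_1,t_1)+h(s_2,t_2)\quad\text{s.t.}\quad s_1+s_2=0 . \tag{6.1}
$$
This is (1.1) with $A=B=(1\ \ 0)$, $b=0$, and $\mathcal X=\mathcal Y=\mathbb R^2$.

The conjugate $h^*$ equals $\psi$ on $[-1,1]^2$ and $+\infty$ elsewhere. Hence, for $(\mu,\tau)\in(-1,1)^2$,
$$
(\mu,\tau)\in\partial h(s,t)\iff(s,t)\in\partial\psi(\mu,\tau). \tag{6.2}
$$
Here $\partial\psi$ is the convex hull of the active gradients among
$$
\nabla\psi_1=(2\varepsilon\mu,\,-1),\qquad\nabla\psi_2=(|\mu|^a+\tau)_+\,\big(a|\mu|^{a-1}\operatorname{sgn}\mu,\ 1\big). \tag{6.3}
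$$

**Proposition 6.2.** *Problem* (6.1) *satisfies Assumption* 2.1, *and the PEB and the PEB-$yx$ hold on $S^*$. The FEB fails around $0\in S^*$. If $a=3/2$, then neither exponent in* (4.7) *can be increased.*

*Proof.* If $(\mu,\tau)\in\partial h(s,t)$, then $\mu s\ge h^*(\mu,\tau)-h^*(0,\tau)$. Since $h^*$ is convex and even in $\mu$, this implies
$$
\mu s\ge0,\qquad\text{and}\qquad \mu s\ge\varepsilon\mu^2\ \text{ if }\tau=0. \tag{6.4}
$$
At a KKT point, $(\lambda,0)\in\partial h(s_i,t_i)$ for $i=1,2$. Thus $0=\lambda(s_1+s_2)\ge2\varepsilon\lambda^2$, and $\lambda=0$. By (6.2),
$$
S^*=J\times J\times\{0\},\qquad J=\partial\psi(0,0)=\{0\}\times[-1,0].
$$

To verify the PEB, let $p=((\xi,\tau),0,p_3)\in\phi(w)$. It suffices to treat $\|p\|\le\varepsilon/3$. We have
$$
(\lambda+\xi,\tau)\in\partial h(x),\qquad(\lambda,0)\in\partial h(y),\qquad s_1+s_2=p_3 .
$$
If $|\lambda|>|\xi|$, then $\lambda+\xi$ has the sign of $\lambda$, and (6.4) gives $\lambda p_3\ge\varepsilon\lambda^2$. So $|\lambda|\le\|p\|/\varepsilon$ in every case. Both subgradients above therefore lie in $(-1,1)^2$ and have norm at most $C\|p\|$.

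At such points, the gradients in (6.3) are within $C\|p\|$ of $(0,-1)$ and $(0,0)$, respectively. By (6.2), $x$ and $y$ are within $C\|p\|$ of $J$. This proves the PEB, and the PEB-$yx$ follows by symmetry.

Finally, let $\lambda>0$ be small. At $(\lambda,\varepsilon\lambda^2)$ we have $\psi_1=0<\psi_2$. Put $t=\lambda^a+\varepsilon\lambda^2$ and $s=a\lambda^{a-1}t$. Then
$$
w=\big((s,t),(s,t),\lambda\big),\qquad p=\big((0,\varepsilon\lambda^2),(0,\varepsilon\lambda^2),2s\big)\in\phi(w). \tag{6.5}
$$
As $\lambda\downarrow0$, we have $w\to0$ and $\|p\|=O(\lambda^{2a-1})$. On the other hand, $\operatorname{dist}(w,S^*)\ge\lambda$ and $\operatorname{dist}(u,U^*)\ge\lambda^a$. Since $2a-1>1$, the FEB fails. For $a=3/2$, the two distances are at least $c\|p\|^{1/2}$ and $c\|p\|^{3/4}$. ∎

**6.2. Lower bounds on the convergence rate.** By Theorem 3.2 and Remark 3.3, the classical ADMM converges uniformly linearly on (6.1), and so does the ADMM with either one of its subproblems linearized. We now add proximal terms to both subproblems, beginning with the uniform rate.

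**Proposition 6.3.** *Consider* (6.1) *with $a=3/2$, and let $\beta>0$ and $D,E\succ0$. There are $c,R>0$ such that, for every $k\ge1$, some initial point with $\|w^0\|\le R$ gives $\operatorname{dist}(w^k,S^*)\ge c/k$.*

*Proof.* Apply (2.4) to the pair (6.5), for which $\|p\|=O(\lambda^2)$. By Lemma 2.3(2), $\|w^k-w\|\le Ck\lambda^2$ for all $k\ge1$ and all small $\lambda>0$. Hence $\operatorname{dist}(w^k,S^*)\ge\lambda-Ck\lambda^2$. After enlarging $C$ if necessary, we may take $\lambda=1/(2Ck)$. ∎

For the rate of an individual sequence, we construct an invariant region in which only $\psi_2$ is active.

**Theorem 6.4.** *Let $\sigma>\beta>0$, and apply* (1.2) *to* (6.1) *with both subproblems linearized as in* (1.3). *Suppose that either $1<a<4/3$, or $a=4/3$ and $\varepsilon\le\beta\sigma/(1+\sigma)$. Then there is a nonempty open set of initial points, for each of which there are $c,C>0$ with*
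$$
c\,k^{-1/(2a-2)}\le\operatorname{dist}(w^k,S^*)\le C\,k^{-1/(2a-2)}\qquad\forall\,k\ge1 .
$$
*In particular, the order is exactly $k^{-3/2}$ when $a=4/3$.*

*Proof.* We drop the index $k$ and mark the next iterate by a superscript $+$. The optimality conditions are $(\mu_i,\tau_i)\in\partial h(s_i^+,t_i^+)$ for $i=1,2$, where
$$
\lambda-\mu_i=\beta r_i+\sigma(s_i^+-s_i),\qquad\tau_i=\sigma(t_i-t_i^+), \tag{6.6}
$$
with $r_1=s_1+s_2$ and $r_2=s_1^++s_2$. The multiplier update is $\lambda^+=\lambda-\beta(s_1^++s_2^+)$. Both subproblems are strongly convex, so it suffices to exhibit a solution of these relations.

Put
$$
\gamma=\frac{\sigma}{1+\sigma},\qquad\delta=\frac{\beta\gamma}{4\beta+3\sigma}<\frac\gamma4,\qquad\nu=a\lambda^{2a-1}.
$$
Let $\Omega$ be the set of all $w$ such that
$$
0<\lambda<\lambda_0,\qquad\lambda^a\le t_i\le(1+\delta)\lambda^a,\qquad|s_i-\nu|\le2\delta\nu\qquad(i=1,2).
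$$
This set has nonempty interior. We show that it is invariant when $\lambda_0$ is small. Note that $\nu/\lambda\to0$ as $\lambda\to0$. Every smallness requirement on $\lambda_0$ below depends only on $a,\varepsilon,\beta,\sigma$.

*Step* 1: *a candidate update.* Let $w\in\Omega$. We treat $i=1$ and then $i=2$. For $\mu\in[\lambda-3\beta\nu,\lambda]$, define
$$
t_i^+=\frac{\sigma t_i+\mu^a}{1+\sigma},\qquad s_i^+=a\mu^{a-1}t_i^+ . \tag{6.7}
$$
For small $\lambda_0$, we have $\mu>0$ and
$$
(1-\delta)\nu\le a\mu^{2a-1}\le s_i^+\le(1+\delta)\nu. \tag{6.8}
$$
We also have $|r_i-2\nu|\le4\delta\nu$, where for $i=2$ we use (6.8) for the first block. Consequently,
$$
\big|\beta r_i+\sigma(s_i^+-s_i)-2\beta\nu\big|\le(4\beta+3\sigma)\delta\nu=\gamma\beta\nu .
$$
By the intermediate value theorem, the first equation in (6.6) has a solution $\mu=\mu_i$ in the stated interval, and
$$
\beta\nu\le\lambda-\mu_i\le(2+\gamma)\beta\nu. \tag{6.9}
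$$

*Step* 2: *the candidate is the true update.* By (6.6) and (6.7), $\tau_i=\gamma(t_i-\mu_i^a)$ and $t_i^+=\mu_i^a+\tau_i$. Thus $(s_i^+,t_i^+)=\nabla\psi_2(\mu_i,\tau_i)$. Moreover, by (6.9),
$$
\tau_i\ge\gamma(\lambda^a-\mu_i^a)\ge\gamma\lambda^{a-1}(\lambda-\mu_i)\ge\gamma\beta\lambda^{3a-2}\ge\varepsilon\lambda^2 .
$$
For $a=4/3$, the last inequality is the hypothesis on $\varepsilon$. For $a<4/3$, it holds when $\lambda_0$ is small. Hence $\psi_1\le0<\psi_2$ at $(\mu_i,\tau_i)$, and this point lies in $(-1,1)^2$ for small $\lambda_0$. By (6.2), $(\mu_i,\tau_i)\in\partial h(s_i^+,t_i^+)$.

*Step* 3: *invariance.* By (6.8),
$$
2(1-\delta)\beta\nu\le\lambda-\lambda^+\le2(1+\delta)\beta\nu. \tag{6.10}
$$
So $0<\lambda^+<\lambda$, and $\lambda^+/\lambda$ is uniformly close to $1$ for small $\lambda_0$. Put $\nu^+=a(\lambda^+)^{2a-1}$. Since $\gamma<1$, it follows from (6.7) and (6.8) that, for small $\lambda_0$,
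$$
t_i^+\le(1+\gamma\delta)\lambda^a\le(1+\delta)(\lambda^+)^a,\qquad|s_i^+-\nu^+|\le2\delta\nu^+ .
$$

It remains to bound $t_i^+$ from below. Since $\delta<\gamma/4$, we have $2(1+\sigma)(1-\delta)\ge2+\frac32\sigma\ge2+\gamma$. Thus (6.9) and (6.10) give $(\lambda-\mu_i)/(1+\sigma)\le\lambda-\lambda^+$. By the convexity of $r\mapsto r^a$,
$$
t_i^+\ge\frac{\sigma\lambda^a+\mu_i^a}{1+\sigma}\ge\Big(\lambda-\frac{\lambda-\mu_i}{1+\sigma}\Big)^a\ge(\lambda^+)^a .
$$
Hence $w^+\in\Omega$.

*Step* 4: *the rate.* Let $w^0\in\Omega$. By (6.10) and the mean value theorem, the increments $(\lambda^{k+1})^{2-2a}-(\lambda^k)^{2-2a}$ lie between two positive constants. So $\lambda^k$ has exact order $k^{-1/(2a-2)}$. On $\Omega$ we have $\lambda\le\operatorname{dist}(w,S^*)\le\|w\|\le C\lambda$, which finishes the proof. ∎

**6.3. More discussions.** Example 6.1 shows why the two linearizations interact. The variables $t_1$ and $t_2$ do not appear in the constraint. When a block is minimized without a proximal term and its multiplier $\mu$ is small and nonzero, it moves at once to $\nabla\psi_1(\mu,0)=(2\varepsilon\mu,-1)$. There $s_i$ responds linearly to the multiplier, and one such block is enough for a linear rate. With two proximal terms, both blocks can remain near the other end of $J$, where the response has the higher order $2a-1$.

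The boundedness of $U^*$ cannot be omitted from Corollary 4.4. To see this, consider (6.1) with the convex function
$$
h(s,t)=s^4+\sqrt{s^8+t^2}-t .
$$
Its partial derivative in $t$ is negative when $s\ne0$, and it is less than $-1$ when $t<0$. Also, $0\le h(s,t)-h(0,t)\le2s^4$. Thus $(\lambda,0)\in\partial h(s,t)$ exactly when $s=0$, $t\ge0$, and $\lambda=0$, so that
$$S^*=(\{0\}\times\mathbb R_+)^2\times\{0\}.$$

If $p\in\phi(w)$ with $p_2=0$ and $\|p\|<1$, then $\operatorname{dist}(w,S^*)=|s_1|=|p_3|$. By this and symmetry, both partial conditions hold on $S^*$. However, the point $((s,1),(-s,1),0)$ has distance $\sqrt2|s|$ from $S^*$ and residual $O(|s|^3)$. So conclusions (1) and (2) of Corollary 4.4 both fail.

## 7. Conclusions and future work.

For problems with a KKT point and a bounded primal solution set, we determined what follows when the two partial error bounds of [18] hold around every KKT point. They yield the full error bound when one optimal block determines the other. In general they yield Hölder bounds with the sharp exponents $1/2$ and $3/4$. The ADMM converges linearly with either subproblem linearized. With both linearized, the worst-case order is $k^{-3/2}$ for an individual sequence and $1/k$ uniformly over bounded sets of initial points.

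Two questions remain open here. The first is what happens for singular nonzero proximal matrices, which lead to error bounds along other subspaces of perturbations. The second is whether the exponent $3/2$ improves for special classes of objectives, since the sharp example relies on the fractional power $4/3$.
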